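# The worst-case strength of lifted covers for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Leensel, van Hoesel and van de Klundert obtain facets of the precedence constrained knapsack polytope by sequentially lifting minimal induced covers, (1,k)-configurations and K-covers. We study the integrality ratio that remains when all these inequalities are added to the standard LP-relaxation. For $n$ items with nonnegative profits, the ratio is at most $n$ before anything is added. We show that if predecessors are lifted first, a ratio of $n/12$ can remain, even on binary out-trees with polynomially bounded weights. For every $\varepsilon>0$ there are such trees on which a linear ratio remains and less than a fraction $\varepsilon$ of the gap is closed. Other lifting orders can be better by a factor $\Omega(n)$. Nevertheless, all valid orders together leave a ratio $\Omega(n^{0.207})$ on some out-trees, and a ratio of at least $n-\sqrt{8n}$ on some general precedence graphs.

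## 1. Introduction

An instance of the precedence constrained knapsack problem (PCKP) consists of an acyclic digraph $D=(V,A)$ on $n$ items, positive integer weights $a_i$, profits $c_i$ and a capacity $b$. The standard formulation is

$$\max\Big\{\sum_{i\in V}c_ix_i \;:\; \sum_{i\in V}a_ix_i\le b,\quad x_i\ge x_j\ \text{ for }(i,j)\in A,\quad x\in\{0,1\}^V\Big\}.\tag{1}$$

If $D$ is an out-tree, (1) is the tree knapsack problem, which has a fully polynomial approximation scheme (Johnson and Niemi [8]).

The polyhedral study of PCKP goes back to Boyd [5], Aghezzaf, Magnanti and Wolsey [1], and Park and Park [10]. Van de Leensel, van Hoesel and van de Klundert [9] showed how sequential lifting turns minimal induced covers, (1,k)-configurations and K-covers into facets. They concentrate on PFRS-orders, in which the predecessors of the cover are lifted first and the remaining variables second. For minimal induced covers, the first stage then takes polynomial time. The second stage is strongly NP-hard in general, but polynomial on trees. In their experiments the facets close much of the integrality gap. They also ask about the role of the more liberal definition of a cover in [10].

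Later work has enlarged these classes and improved their use. Atamtürk and Zhang [2] lift covers for a flow set with a partial order. Boland et al. [4] derive facets from cliques of conflicting items, and show that some of them cannot be reached by the cover-based methods. Espinoza, Goycoolea and Moreno [6] treat separation and strengthening. The result of [4] is the closest to ours. It shows that lifted covers miss some facets, whereas we ask how much bound they can lose, in the spirit of Goemans [7]. We know of no earlier answer to this question for PCKP.

For the ordinary knapsack problem, the LP-relaxation is already within a factor 2 of the optimum. With precedence constraints the trivial guarantee is $n$. Table 1 shows how little the lifted inequalities improve on it.

**Table 1.** Integrality ratios that can remain after all inequalities lifted from the three classes are added

| precedence graph | lifting orders | ratio at least | |
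|---|---|---|---|
| binary out-tree | all PFRS-orders | $n/12$ | Theorem 1 |
| out-tree | all valid orders | $n^{0.207}/6$ | Theorem 2 |
| arbitrary | all valid orders | $n-\sqrt{8n}$ | Theorem 3 |

The first bound is tight up to a constant factor, and the third up to a factor $1+o(1)$. All three are unconditional, and allow exact lifting and exact separation.

In Section 3 we construct binary trees on which the second stage of PFRS-lifting returns zero for every cover and every variable. Admitting the covers of Park and Park still leaves a ratio $\Omega(n/\log n)$. We also exhibit a single facet, lifted in a different order, that is better than all PFRS-facets together by a factor $\Omega(n)$. Section 4 deals with arbitrary valid orders. There a polynomial lower bound for trees persists even if every valid inequality in a bounded number of variables may be lifted as well. Section 5 discusses the scope of the results.

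## 2. Notation

We mostly follow [9]. For $W\subseteq V$, let $T(W)$ consist of $W$ and all its direct or indirect predecessors, and let $R(W)=V\setminus T(W)$. If the elements of $W$ are pairwise incomparable, put $P(W)=T(W)\setminus W$. We write $a(W)=\sum_{i\in W}a_i$, and likewise for other vectors.

A set $Y$ is *closed* if $T(Y)=Y$, and *feasible* if moreover $a(Y)\le b$. Sets are identified with their characteristic vectors. A feasible set is *tight* for an inequality if it satisfies it with equality. As in [9], every $T(j)$ is assumed feasible. Profits are nonnegative. A *tree* is always an out-tree, and its root is denoted by $o$.

We use the following three kinds of *seed* inequality. In each case the *base* $W$ is a set of pairwise incomparable items.

- $W=C$ is a *minimal induced cover* (MIC) if $T(C)$ is infeasible and $T(C)\setminus\{i\}$ is feasible for each $i\in C$. Equivalently, $T(C)$ is a minimal infeasible closed set. The seed is $x(C)\le|C|-1$.
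- $W=C$ is a *K-cover*, where $K\le |C|$, if all its $K$-subsets are MICs. The seed is $x(C)\le K-1$.
- $W=C\cup\{t\}$ is a *(1,k)-configuration*, where $t\notin C$ and $2\le k\le|C|$, if $T(W)\setminus\{t\}$ is feasible and $Q\cup\{t\}$ is a MIC for each $k$-subset $Q$ of $C$. The seeds are $(|Z|-k+1)x_t+x(Z)\le|Z|$ for $Z\subseteq C$ with $|Z|\ge k$.

Park and Park [10] require of a cover only that $T(C)$ be infeasible and each $T(C\setminus\{i\})$ be feasible. We call such a set a *weak cover*. Every MIC is a weak cover.

Lifting adds, one at a time, terms $\alpha_j(1-x_j)$ for $j\in P(W)$ and $\alpha_jx_j$ for $j\in R(W)$ to the left-hand side of a seed. Each $\alpha_j$ is chosen as large as validity permits. There are two procedures in [9].

In the *standard procedure*, validity is required only on the feasible sets in which the unlifted variables of $P(W)$ equal 1 and those of $R(W)$ equal 0. (For a configuration, the variables of $C\setminus Z$ are also fixed at 0 and lifted.) An order is *valid* if it is topological on $R(W)$, reverse topological on $P(W)$, and makes every lifting problem feasible. A *PFRS-order* in addition places $P(W)$ before $R(W)$.

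The second procedure, introduced in [9, Section 4] for K-covers, uses a PFRS-order and requires validity on all feasible sets at every step. We call it the *free procedure*, and allow it for every seed.

Let $z_{\rm IP}$ be the optimum of (1), and $z_{\rm LP}$ that of its LP-relaxation. Let $z_{\rm PFRS}$ be the LP-value after adding all inequalities obtained from any seed, by either procedure, in any PFRS-order. Let $z_{\rm all}$ be the value when the standard procedure may also use any valid order. Since each $T(j)$ is feasible,

$$z_{\rm IP}\le z_{\rm all}\le z_{\rm PFRS}\le z_{\rm LP}\le c(V)\le n\,z_{\rm IP}.\tag{2}$$

The following property is common to both procedures.

**Definition 1.** A valid inequality $\beta x\le\beta_0$ is *sequential outside* $W$ if $R(W)$ has a topological order such that every $j\in R(W)$ lies in a tight set $Y_j$ containing no later element of $R(W)$.

**Lemma 1.** *Lifting a valid inequality with base $W$ by either procedure gives an inequality that is sequential outside $W$. If $\beta x\le\beta_0$ is sequential outside $W$, then:*

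(a) *$\beta_j\ge0$ for all $j\in R(W)$;*

(b) *if $Y$ is tight, $Y'\supseteq Y$ is feasible and $Y'\setminus Y\subseteq R(W)$, then $\beta_j=0$ for all $j\in Y'\setminus Y$.*

*Proof.* Let $Y_j$ be an optimal solution of the lifting problem for $j$. In the standard procedure, all terms added later vanish on $Y_j$, so it stays tight. In the free procedure, first delete from $Y_j$ the later elements of $R(W)$. These have no coefficient yet, and the result is closed because the order is topological. The same argument then applies.

For (a), note that $Y_j$ contains no successor of $j$, so $Y_j\setminus\{j\}$ is feasible. For (b), validity gives $\beta(Y'\setminus Y)\le0$, and we apply (a). □

## 3. Lifting predecessors first on trees

### 3.1. The coefficients of the predecessors

On a tree, the first stage of PFRS-lifting yields the tree cover inequality (cf. [1]). For MICs this is a special case of [9, Theorem 4]. We include a short proof that also handles weak covers. Write $v^-$ for the parent of $v$.

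**Lemma 2.** *Let $C$ be a weak cover in a tree, let $I=T(C)$, and let $d_p$ be the number of children of $p$ in $I$. The free procedure applied to $x(C)\le |C|-1$ gives $\alpha_p=d_p-1$ for all $p\in P(C)$. If $C$ is a MIC, so does the standard procedure in a PFRS-order. The inequality obtained after lifting $P(C)$ can be written as*

$$\sum_{v\in I\setminus\{o\}}(x_{v^-}-x_v)\ \ge\ x_o.\tag{3}$$

*Proof.* Since $\sum_{p\in P(C)}(d_p-1)=|C|-1$, inequality (3) is a rearrangement of

$$x(C)+\sum_{p\in P(C)}(d_p-1)(1-x_p)\le|C|-1.\tag{4}$$

For a closed set $Y$, the left-hand side of (3) counts the arcs of $I$ that leave $Y$. A nonempty feasible set contains $o$ but not all of $I$, so (3) is valid.

Suppose the coefficients lifted before $p$ are as claimed. All terms of (4) are nonnegative, so $\alpha_p\ge d_p-1$. Let $I_p$ be the subtree of $I$ rooted at $p$. The set $I\setminus I_p$ satisfies (4) with equality, omits $p$, and contains all later elements of $P(C)$. If $C$ is a MIC, this set is feasible, and hence $\alpha_p\le d_p-1$.

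For a weak cover, use the feasible set $T(C\setminus I_p)$ instead. It differs from $I\setminus I_p$ only in predecessors $v$ of $p$ with $d_v=1$, which do not affect (4). □

### 3.2. Binary trees on which all other coefficients vanish

Fix integers $r\ge2$ and $h\ge2$ with $2^h>r$. Put $q=r+1$ and $H=q^h$. Take a complete binary tree with depths $0,\dots,h$, and call its nodes *inner*. Give each node of depth $h$ one child, called a *leaf*. The set $L$ of leaves has size $2^h$, and $n=3\cdot2^h-1$.

Let $\ell_o=1$, and let $\ell_v=q^i-q^{i-1}$ for an inner node $v$ of depth $i\ge1$. For leaves put $\ell_v=0$. Thus, for an inner node $v$,

$$\tau(v):=\ell(T(v))=q^{\operatorname{depth}(v)}.$$

Let $M=\ell(V)$ and $G=n(2^h+1)M$. The instance $\mathcal B(r,h)$ has

$$a_v=\begin{cases}G+1& v=o,\\ \ell_v& v\ne o\text{ inner},\\ M& v\in L,\end{cases}\qquad\qquad b=G+r(M+H).$$

Leaves have profit 1, and all other items have profit 0. A nonempty closed set $Y$ weighs $G+|Y\cap L|M+\ell(Y)$.

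**Lemma 3.** *In $\mathcal B(r,h)$:*

(a) *Every closed set with fewer than $r$ leaves is feasible. A closed set $Y$ with exactly $r$ leaves is feasible if and only if $\ell(Y)\le rH$.*

(b) *For $S\subseteq L$, the set $T(S)$ is feasible if and only if $|S|\le r$. Hence $z_{\rm IP}=r$.*

(c) *Every MIC consists of exactly $r$ leaves and at least one inner node.*

(d) *Every seed is the seed of a MIC.*

*Proof.* Part (a) follows from $\ell(Y)\le M$. It also gives the "if" part of (b), since $\ell(T(S))\le|S|H$.

A closed set $Y$ with at least $r+1$ nodes of depth $h$ has

$$\ell(Y)\ge1+(r+1)(q^h-q^{h-1})=1+rH.$$

So a closed set with more than $r$ leaves is infeasible, and remains infeasible when one leaf is deleted. This completes (b), and shows that a MIC has at most $r$ leaves. By (a) it has at least $r$, and by (b) it has a further element. This proves (c).

By (c), exchanging a leaf of a MIC for an inner node, or conversely, never gives a MIC. In a K-cover with $|C|>K$, take a $K$-subset and an element outside it. The subset contains both types of item, so such an exchange is possible, a contradiction. Hence $|C|=K$.

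In a (1,k)-configuration with $|C|>k$, the same exchange shows that all elements of $C$ are of one type. As $r\ge2$, they are leaves. Then $t$ is inner and $k=r$, so $T(C\cup\{t\})\setminus\{t\}$ has more than $r$ leaves and is infeasible. This is a contradiction. Hence $|C|=k$, and the only seed is that of the MIC $C\cup\{t\}$. □

The next lemma is the main step. It says that room for any new item can be made by cutting a single arc of the cover.

**Lemma 4.** *Let $C$ be a MIC of $\mathcal B(r,h)$, let $I=T(C)$, and let $j\in R(C)$. Then $j$ lies in a feasible set $Y$ such that $Y\cap I$ is tight for (3).*

*Proof.* Replacing $j$ by a leaf below it, we may assume that $j\in L$. Let $y$ be the deepest node of $T(j)\cap I$. Call the components of $I\setminus T(y)$ *branches*. Each branch hangs from a node of $T(y)$. Every such node has one child in $T(j)$ and at most one other child, so different branches hang from different nodes.

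For a branch $B$, let $Y_B=(I\setminus B)\cup T(j)$. This set is closed, and exactly one arc of $I$ leaves it. It therefore suffices to find a branch for which $Y_B$ is feasible.

If a branch $B$ contains two leaves, then $Y_B$ has fewer than $r$ leaves and we are done. So assume that the $r$ leaves of $I$ lie in different branches $B_1,\dots,B_r$. Let these hang from $z_1,\dots,z_r$, listed by increasing depth. The path in $B_i$ that ends in its leaf has weight $M+H-\tau(z_i)$.

Put $\lambda=a(I)-b$. Since $T(j)\setminus I$ weighs $M+H-\tau(y)$, the set $Y_B$ is feasible as soon as

$$a(B)\ \ge\ \lambda+M+H-\tau(y).\tag{5}$$

By Lemma 3(c), $C$ contains an inner node $e$, and $e\ne o$. As $I\setminus\{e\}$ is feasible, $\lambda\le\ell_e$. If $e\in B_i$ for some $i$, then $e$ is not on the path to the leaf of $B_i$, because the elements of $C$ are incomparable. In that case $a(B_i)\ge M+H-\tau(z_i)+\ell_e$, which implies (5).

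Assume now that $e\notin B_1\cup\dots\cup B_r$. We claim that $e$ is no deeper than $y$. Otherwise $e$ lies in a further branch, hanging from some $z\in T(y)\setminus\{z_1,\dots,z_r\}$, and $\tau(e^-)\ge\tau(y)$. The set $I\setminus\{e\}$ contains $T(y)$, the $r$ paths to the leaves, and the path from $z$ to $e^-$. Therefore

$$\begin{aligned}\ell(I\setminus\{e\})&\ge\tau(y)+\sum_{i=1}^r\big(H-\tau(z_i)\big)+\tau(e^-)-\tau(z)\\&\ge rH+2\tau(y)-\sum_{v\in T(y)}\tau(v)\ >\ rH.\end{aligned}$$

The last step holds because $\tau$ grows by a factor $q\ge3$ along each arc of $T(y)$. By Lemma 3(a), this contradicts the feasibility of $I\setminus\{e\}$, and the claim follows.

Since $r\ge2$, the node $z_1$ lies strictly above $y$. The values $\ell_v$ of inner nodes increase with depth, so

$$\lambda\le\ell_e\le\ell_y=\tau(y)-\tau(y^-)\le\tau(y)-\tau(z_1).$$

Thus $B_1$ satisfies (5). □

**Theorem 1.** *In $\mathcal B(r,h)$, every seed lifted in a PFRS-order has coefficient zero on all of $R(W)$, and*

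$$\frac{z_{\rm PFRS}}{z_{\rm IP}}\ \ge\ \frac{r-1}{3r^2}\,n .$$

*For $r=2$ this bound is $n/12$. For fixed $r$ and $h\to\infty$, the weights are polynomial in $n$, and*

$$\frac{z_{\rm LP}-z_{\rm PFRS}}{z_{\rm LP}-z_{\rm IP}}\le\frac1r+o(1).$$

*Proof.* By Lemma 3(d), only MICs need be considered. By Lemma 2, the first stage gives (3). By Lemma 4 and Lemma 1(b), all remaining coefficients are zero. So every added inequality is of the form (3).

Let $\theta=n/(n+1)$. Define $x^*_v=\theta$ on inner nodes and $x^*_v=\theta(1-1/r)$ on leaves. This point satisfies the precedence constraints, and $ax^*\le\theta\,a(V)=G\le b$. Each of the $r$ leaves of a MIC contributes $\theta/r$ to the left-hand side of (3), so $x^*$ satisfies (3). Hence

$$z_{\rm PFRS}\ge x^*(L)=(1-1/r)\,n/3.$$

Both bounds now follow from $z_{\rm IP}=r$ and $z_{\rm LP}\le|L|=(n+1)/3$. Finally, $M\le nH$ and $H\le n^{\log_2q}$, so the weights are polynomial for fixed $r$. □

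By (2), the worst-case ratio of the PFRS-facets on trees is therefore $\Theta(n)$, the same order as with no added inequalities.

### 3.3. The covers of Park and Park

Weak covers are more numerous than MICs. For a suitable $r$, however, they do not cut off $x^*$ either.

**Proposition 1.** *In $\mathcal B(h+1,h)$, add to the relaxation defining $z_{\rm PFRS}$ all inequalities obtained from weak covers by the free procedure. The integrality ratio is still at least $(1-o(1))\,n/(3\log_2n)$.*

*Proof.* Let $r=h+1$, let $C$ be a weak cover, and let $I=T(C)$. By Lemma 3(a), $C$ has at least $r$ leaves, so $x^*$ satisfies (3). It remains to prove the conclusion of Lemma 4 for $C$.

Define the branches for a leaf $j\in R(C)$ as before. They hang from different nodes of $T(j)$ of depth less than $h$, so there are at most $h<r$ of them. Some branch $B$ thus contains two leaves.

If $C$ has exactly $r$ leaves, then $Y_B$ has fewer than $r$ leaves. Otherwise, by Lemma 3(b) and the minimality of $C$, the set $C$ consists of $r+1$ leaves and nothing else. Then $Y_B=T(S)$ for a set $S$ of at most $r$ leaves. In both cases $Y_B$ is feasible. As in Theorem 1, the ratio is at least $hn/(3(h+1)^2)$. □

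Any two items of $\mathcal B(r,h)$ lie in a common feasible set. There are thus no conflicting pairs from which to form the clique inequalities of [4].

### 3.4. An example

The weakness found in Theorem 1 is caused by the lifting order.

**Proposition 2.** *In $\mathcal B(2,h)$, a single MIC lifted in a valid order reduces the integrality ratio to at most 3. Hence $z_{\rm PFRS}\ge (n/36)\,z_{\rm all}$.*

*Proof.* Choose leaves $u_1,u_2$ below different children of $o$. Let $\Pi_i$ be the path strictly between $o$ and $u_i$. Let $e$ be the child of the top node of $\Pi_1$ that is not on $\Pi_1$. Since $\ell(T(\{u_1,u_2\}))=2H-1$ and $\ell_e=6$, the set $C=\{u_1,u_2,e\}$ is a MIC.

Lift $R(C)$ first, then $\Pi_1$ upwards, then $\Pi_2$ upwards, and finally $o$. This order is valid, because $P(C)\cup T(j)$ has at most one leaf for each $j\in R(C)$.

An inner node $j\in R(C)$ can be added, with its predecessors, to the tight set $T(C)\setminus\{u_1\}$. So $\alpha_j=0$.

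Now let $j\in R(C)$ be a leaf. The feasible set $P(C)\cup\{e\}\cup T(j)$ shows that $\alpha_j\le1$. For the converse we use the exchange argument familiar from ordinary covers [3]. The tight set $Y_j$ contains $P(C)$ and misses some $u_i$. Exchanging $j$ for $u_i$ preserves feasibility, so $\alpha_j\ge1$.

The lifted inequality is therefore

$$x(L)+x_e+\varphi(x)\le2,\qquad\text{where }\ \varphi(x)=\sum_{p\in P(C)}\alpha_p(1-x_p).$$

Feasible sets have $0\le x(L)+x_e\le3$. So $\varphi\le2$ on feasible sets, and $\varphi\ge-1$ on tight sets.

Call the part of $\Pi_i$ from a node $p$ downwards a *tail*. For $p\in\Pi_1$, an optimal solution of the lifting problem is tight, and omits from $P(C)$ exactly the tail at $p$. Hence $-1\le\alpha(S)\le2$ for every tail $S$ of $\Pi_1$. For $p\in\Pi_2$, an optimal solution omits the tail at $p$ and possibly a tail of $\Pi_1$. Hence $\alpha(S)\ge-3$ for every tail $S$ of $\Pi_2$. Lifting $o$ makes the empty set tight.

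It follows that $\varphi\ge-4$ on all closed sets. Every point of the LP-relaxation is a convex combination of closed sets, namely its level sets. So the lifted inequality implies $x(L)\le6=3z_{\rm IP}$. □

## 4. Arbitrary valid orders

In view of Proposition 2, one might hope that a good choice of orders gives a constant or logarithmic ratio on trees. We show that it does not.

### 4.1. Trees

The construction uses light items that are necessarily lifted before everything below them. The first such item in a subtree will force all other coefficients in that subtree to zero.

Fix integers $m,h\ge1$ and put $\Delta=4m$. The tree consists of *hubs* and *stems*. The root is the hub of level 0 and has weight 1. For $1\le i\le h$, each hub $z$ of level $i-1$ has $\Delta$ children, the *stems of $z$*, each of weight $\Delta^i$. Each of these stems has one child, a hub of level $i$ and weight $g_i-\Delta^i$. These $\Delta$ hubs are the *subhubs* of $z$, and are called *siblings*. We set

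$$g_h=\Delta^{h+1},\qquad g_{i-1}=2g_i+\Delta^{i+1}-\Delta^i\quad(2\le i\le h),\qquad b=2g_1+\Delta^2 .$$

Hubs of level $h$ have profit 1, and all other items have profit 0. Call this instance $\mathcal H(m,h)$.

All weights are positive, and $\Delta^h\le n\le3\Delta^h$. Since $2g_i\le g_{i-1}\le3g_i$, we also have $b\le3^h\Delta^{h+1}\le n^3$. By induction on $i$, a hub $z$ of level $i-1<h$ satisfies

$$b-a(T(z))=2g_i+\Delta^{i+1}-1.\tag{6}$$

For a hub $z$, let $N(z)$ consist of $T(z)$ and all stems of the hubs in $T(z)$.

**Lemma 5.** *A closed set of $\mathcal H(m,h)$ is infeasible if and only if it contains three siblings, or two siblings and a stem of one of them. In particular, every $N(z)$ is feasible. A feasible set that contains a stem of $w$, but no subhub of $w$, is a subset of $N(w)$.*

*Proof.* Let $y,y'$ be subhubs of a hub $z$ of level $i-1$. By (6), the set $T(\{y,y'\})$ leaves capacity $\Delta^{i+1}-1$. A third sibling needs $g_i\ge\Delta^{i+1}$, and a stem of $y$ or $y'$ needs $\Delta^{i+1}$. So both patterns are infeasible.

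On the other hand, the stems in $N(z)\setminus T(\{y,y'\})$ weigh at most $(\Delta-1)\sum_{l=1}^i\Delta^l=\Delta^{i+1}-\Delta$. So $N(z)\cup\{y,y'\}$ is feasible.

Let $Y$ be a closed set containing neither pattern. The hubs that have a stem in $Y$ form a chain. Let $z$ be the last of them, or the root if there is none. Each earlier hub of the chain has exactly one subhub in $Y$, and $z$ has at most two. So $Y$ is contained in $N(z)$ together with at most two subhubs of $z$. This proves all the assertions. □

For $W\subseteq V$, call a hub *open* if one of its stems lies in $T(W)$. The *width* of $W$ is the largest number of open subhubs of a single hub. Clearly the width is at most $|W|$.

**Lemma 6.** *In $\mathcal H(m,h)$, the base of every seed has width at most 1, and every weak cover has width at most 2.*

*Proof.* By Lemma 5, a MIC is either a triple of siblings, or a pair consisting of a hub and a stem of one of its siblings. A 2-cover has only two elements, since each of its pairs consists of a hub and a stem. The base of a 3-cover or of a (1,k)-configuration is a set of siblings. In all these cases the open hubs form a chain.

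If a weak cover has two open siblings, then an element below one and an element below the other already have an infeasible closure. The cover then consists of these two elements. □

**Theorem 2.** *Add to the LP-relaxation of $\mathcal H(m,h)$ every valid inequality that is sequential outside some set of width at most $m$. The integrality ratio is still at least*

$$\frac14\Big(\frac43\Big)^h\ \ge\ \frac{n^{\gamma}}6,\qquad\text{where }\ \gamma=\frac{\log(4/3)}{\log(4m)}.$$

*In particular, $z_{\rm all}/z_{\rm IP}\ge n^{0.207}/6$ for $\mathcal H(1,h)$.*

*Proof.* Let $\rho=1/(3m)$. Let $x^*$ have value $\rho^i$ on each hub of level $i$ and on the stem directly above it. Let $\beta x\le\beta_0$ be sequential outside a set $W$ of width at most $m$. We show that $\beta x^*\le\beta_0$.

Every hub above an open hub is open. We can therefore choose a set $O$ of hubs with the following properties:

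- it contains the root and all open hubs;
- it contains every hub above one of its members;
- each member of level less than $h$ has exactly $m$ subhubs in $O$.

Call the other $3m$ subhubs of such a member *border hubs*.

Let $w$ be a border hub of level less than $h$. It is not open, so all its successors lie in $R(W)$. Let $s(w)$ be the first of them in the order of Definition 1. It is a stem of $w$. The tight set $Y_{s(w)}$ contains no other successor of $w$, so $Y_{s(w)}\subseteq N(w)$ by Lemma 5.

Let $j\ne s(w)$ be any other successor of $w$, and let $z$ be a hub of level $h$ with $j\in T(z)$. Then $Y_{s(w)}\cup T(j)$ is a closed subset of $N(z)$, and hence feasible. It adds only successors of $w$ to $Y_{s(w)}$. By Lemma 1(b),

$$\beta_j=0\quad\text{for every successor }j\ne s(w)\text{ of a border hub }w.\tag{7}$$

We now construct a random feasible set $Y$ whose expectation agrees with $x^*$ on all items not covered by (7). Start at the root. On reaching a hub $z\in O$ of level $h$, stop with $Y=T(z)$. At any other hub $z\in O$, choose one of the following alternatives.

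1. For each of the $m$ subhubs of $z$ in $O$, move to it with probability $\rho$.
2. For each of the $3m$ border subhubs $w$ of $z$, stop with probability $\rho^2$. Take $Y=T(s(w))$, or $Y=T(w)$ if $w$ has level $h$.
3. With probability $(1-\rho)/2$, stop with $Y=T(\{w,w'\})$, where $\{w,w'\}$ is a uniformly random pair of border subhubs of $z$.
4. Otherwise, stop with $Y=T(z)$.

The first three alternatives have total probability

$$\frac13+\rho+\frac{1-\rho}2=\frac56+\frac\rho2\le1,$$

so the process is well defined. Every outcome is feasible by Lemma 5.

A hub $z\in O$ of level $i$ is reached with probability $\rho^i$. Given that $z$ is reached, each of its subhubs in $O$ belongs to $Y$ with probability $\rho$. Each of its border subhubs $w$ belongs to $Y$ with probability

$$\rho^2+\frac{1-\rho}{2}\cdot\frac{2}{3m}=\rho,$$

and $s(w)$, when defined, belongs to $Y$ with probability $\rho^2$. A stem of $z$ belongs to $Y$ exactly when the hub below it does. So the expectation of $Y$ agrees with $x^*$ as claimed. By (7),

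$$\beta x^*=\mathbb E[\beta(Y)]\le\beta_0.$$

Let $\bar x$ be the midpoint of $x^*$ and the feasible set $\{o\}$. It satisfies all added inequalities and all precedence constraints. As $\Delta\rho=4/3$ and $g_i\le2^{1-i}g_1$,

$$a\bar x=1+\frac12\sum_{i=1}^h\Big(\frac43\Big)^ig_i\le1+2g_1\le b.$$

The profit of $\bar x$ is $\frac12(4/3)^h$, whereas $z_{\rm IP}=2$ by Lemma 5. Moreover, $(4/3)^h=\Delta^{h\gamma}\ge(n/3)^\gamma$ and $3^\gamma<3/2$. This gives the stated bound.

The last assertion follows from Lemmas 1 and 6, since $\log_4(4/3)>0.207$. □

The proof uses nothing about the coefficients of the seed. With $m=2$ it shows that a ratio $\Omega(n^{0.138})$ remains when weak covers are lifted too. For any fixed $m$, a polynomial ratio remains when, in addition to the three classes, every valid inequality in at most $m$ variables is lifted by the generic procedure of [9, Theorems 2 and 3].

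### 4.2. General precedence graphs

If an item may have several direct predecessors, a much simpler example almost attains the bound in (2).

**Theorem 3.** *For every $m\ge4$ there is an instance with $n=m(m+1)/2$ items, $b<n^2$ and no directed path of two arcs, for which $z_{\rm all}/z_{\rm IP}\ge n-\sqrt{8n}$.*

*Proof.* Take a set $E$ of $m$ items of weight $n$ and profit 0. For each $(m-2)$-subset of $E$, add a *terminal* item of weight 1 and profit 1 with that subset as its predecessors. Let $b=(m-1)n-1$.

The terminal items together weigh less than $n$. So a closed set is feasible exactly when it has at most $m-2$ items of $E$. Hence $z_{\rm IP}=1$, and the MICs are the $(m-1)$-subsets of $E$. A (1,k)-configuration must have $k=|C|=m-2$. Thus every seed is $x(W)\le m-2$, where $W=E$ or $W=E\setminus\{i\}$.

Consider any lifting of such a seed. If $j$ is terminal and $P(j)\subseteq W$, then $P(j)$ is tight, so $\alpha_j=0$ by Lemma 1(b).

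Suppose that $W=E\setminus\{i\}$. The tight set $Y_i$ contains no successor of $i$ and at most $m-3$ items of $W$, so $\alpha_i\ge1$. Validity on an $(m-2)$-subset of $E$ containing $i$ gives $\alpha_i\le1$. Hence $P(j)$ is tight for every terminal $j$, and all terminal coefficients vanish.

The only lifted inequality is therefore $x(E)\le m-2$. The point with all coordinates equal to $(m-2)/m$ satisfies it, and lies in the LP-relaxation. Its profit is

$$\frac{(m-1)(m-2)}2=n-2m+1\ge n-\sqrt{8n}.\qquad\square$$

## 5. Concluding remarks

Our bounds concern formulation (1) strengthened by sequentially lifted inequalities. They do not limit other cutting planes, or the simultaneous lifting of $P(W)$ and $R(W)$. For instance, the heavy root of $\mathcal B(r,h)$ serves to make the knapsack row slack. The strengthened row $\sum_{v\ne o}a_vx_v\le(b-a_o)x_o$ implies $x(L)\le2r$, so on these trees one elementary inequality achieves what all PFRS-facets together do not. In Theorem 2 the root has weight 1 and $\bar x_o=1$, so that bound survives both fixing the root and this strengthening.

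Theorems 1 and 3 determine the worst case for PFRS-orders on trees, and for valid orders on general graphs. For valid orders on trees we have not determined the exponent, which lies between $\log_4(4/3)$ and 1.

A second question concerns cliques. The trees of Section 3 have no conflicting pairs, but $\mathcal B(2,h)$ yields to a different lifting order. The trees of Section 4 resist every order, but contain large sets of pairwise conflicting items. It would be interesting to know whether valid orders and the clique inequalities of [4] together guarantee a polylogarithmic ratio on all trees.

## References

1. Aghezzaf, E.H., Magnanti, T.L., Wolsey, L.A. (1995): Optimizing constrained subtrees of trees. *Math. Program.* **71**, 113–126
2. Atamtürk, A., Zhang, M. (2008): The flow set with partial order. *Math. Oper. Res.* **33**, 730–746
3. Balas, E. (1975): Facets of the knapsack polytope. *Math. Program.* **8**, 146–164
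4. Boland, N., Bley, A., Fricke, C., Froyland, G., Sotirov, R. (2012): Clique-based facets for the precedence constrained knapsack problem. *Math. Program.* **133**, 481–511
5. Boyd, E.A. (1993): Polyhedral results for the precedence constrained knapsack problem. *Discrete Appl. Math.* **41**, 185–201
6. Espinoza, D., Goycoolea, M., Moreno, E. (2015): The precedence constrained knapsack problem: separating maximally violated inequalities. *Discrete Appl. Math.* **194**, 65–80
7. Goemans, M.X. (1995): Worst-case comparison of valid inequalities for the TSP. *Math. Program.* **69**, 335–349
8. Johnson, D.S., Niemi, K.A. (1983): On knapsacks, partitions and a new dynamic programming technique for trees. *Math. Oper. Res.* **8**, 1–14
9. van de Leensel, R.L.M.J., van Hoesel, C.P.M., van de Klundert, J.J. (1999): Lifting valid inequalities for the precedence constrained knapsack problem. *Math. Program.* **86**, 161–185
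10. Park, K., Park, S. (1997): Lifting cover inequalities for the precedence-constrained knapsack problem. *Discrete Appl. Math.* **72**, 219–241
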